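# EXPLAINABLE CLUSTERING WITH A GUARANTEE FOR EVERY CLUSTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $O(\log k)$ guarantees for explainable $k$-medians under the $\ell_1$ norm bound either the total cost or the cost of a point in expectation over a random tree. Neither protects an individual cluster in the tree that is actually used.

We show that one tree can protect all clusters at once. Given a data set, $k$ reference centers, and $k^{-1/\ln\ln k}\le\delta\le1$, our algorithm finds a threshold tree with at most $(1+\delta)k$ leaves in which the cost of *every* cluster grows by a factor of $O(\delta^{-1}\log k)$. For $\delta\le1/10$, this is optimal up to a constant. With only $k$ leaves, some cluster may have to lose a factor of $\Omega(k)$. If the clusters are ranked by priority, then $O_\varepsilon(k(\log\log k)^{1+\varepsilon})$ leaves suffice to give cluster $i$ the factor $\tilde O_\varepsilon(\log i)$, for all $i$ simultaneously.

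## 1 INTRODUCTION

A $k$-medians clustering of a finite data set $X\subseteq\mathbb R^d$ is specified by centers $C=\{c_1,\dots,c_k\}$. The cluster $X_i$ consists of the points whose nearest center is $c_i$. Throughout, $\|\cdot\|$ is the $\ell_1$ norm. Moshkovitz, Dasgupta, Rashtchian, and Frost (2020) suggested replacing the nearest-center rule by a threshold tree. Each internal node compares one coordinate with a number, and each leaf names a center. We write $\mathcal T(x)$ for the center that the tree gives to $x$.

Gupta et al. (2023) proved that the RANDOMCUTS algorithm produces a tree with $k$ leaves such that, for every $x$,

$$\mathbb E\|x-\mathcal T(x)\|\le(1+H_{k-1})\min_i\|x-c_i\|, \tag{1}$$

where $H_{k-1}$ is the harmonic number. The paper *Priority-Aware Explainable Clustering* (Anonymous, 2027) argues that some clusters, such as those containing malignant tumors, need more protection. Using $O_\varepsilon(k(\log\log k)^{1+\varepsilon})$ leaves, it improves the factor in (1) to $\tilde O(\log i)$ for the center of rank $i$.

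These statements describe a lottery over trees. A hospital, however, will draw one tree and use it for all its patients. Errors within a cluster are correlated, so a single cut can misassign most of a cluster. For the worst cluster, (1) and Markov's inequality give only $O(k\log k)$. We therefore ask: is there one small tree that is faithful to every cluster?

Formally, a *group* is a finite multiset $G$ of points with a designated center $c_G\in C$. Each cluster is a group. Let

$$\operatorname{cost}(G)=\sum_{x\in G}\|x-c_G\|,\qquad \operatorname{cost}_{\mathcal T}(G)=\sum_{x\in G}\|x-\mathcal T(x)\|.$$

**Our results.** Our algorithms read the data, run in expected polynomial time, and always return a tree with the stated properties. Logarithms inside $O(\cdot)$ are understood to be at least 1.

**Theorem 1.1.** *Let $k\ge3$ and $k^{-1/\ln\ln k}\le\delta\le1$. Given $X$ and $C$, one can find a threshold tree $\mathcal T$ with at most $(1+\delta)k$ leaves such that, for every $i\in[k]$,*
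$$\operatorname{cost}_{\mathcal T}(X_i)\le O(\delta^{-1}\log k)\operatorname{cost}(X_i).$$

Thus, with one percent more leaves, each cluster receives the guarantee previously known for their sum, up to a constant. In Appendix D, we prove a matching lower bound for $k^{-1/2}\le\delta\le1/10$, and a lower bound of $k/8$ for trees with $k$ leaves.

Theorem 1.1 refines the following more general result. Here groups may overlap, may be single points, and may request different ratios.

**Theorem 1.2.** *Given $k$ centers and $n$ groups, there is $A=O(\log(k+n)\log\log(k+n))$ with the following property. For any numbers $\alpha_G\ge A$, one can find a threshold tree with at most $k+\sum_G A/\alpha_G$ leaves such that $\operatorname{cost}_{\mathcal T}(G)\le\alpha_G\operatorname{cost}(G)$ for every $G$.*

In particular, Theorem 1.1 extends to all $\delta\in(0,1]$ with an extra factor of $\log\log k$. We do not know whether this factor is needed for very small $\delta$. It is essential that each group has one designated center (Proposition D.2).

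Finally, rank-dependent guarantees also hold in a single tree.

**Theorem 1.3.** *Let $\varepsilon\in(0,1]$. Given $X$ and centers $c_1,\dots,c_k$ in decreasing order of priority, one can find a threshold tree with $O_\varepsilon(k(\log\log k)^{1+\varepsilon})$ leaves such that, for every $i\in[k]$,*
$$\operatorname{cost}_{\mathcal T}(X_i)\le O_\varepsilon\big(\log i\,(\log\log i)^{25/\varepsilon}\big)\operatorname{cost}(X_i).$$

The number of leaves is the same as in Anonymous (2027). That paper has a smaller lower-order factor and covers every $x\in\mathbb R^d$ in expectation. Our bound covers the clusters of the given data set with certainty.

## 2 PRIOR WORK

Moshkovitz et al. (2020) proved bounds of $O(k)$ and $\Omega(\log k)$ for the total cost. After improvements by Gamlath et al. (2021), Makarychev and Shan (2021), and Esfandiari et al. (2022), the bound $O(\log k)$ was obtained by Gupta et al. (2023) and Makarychev and Shan (2023). Kulkarni (2026) studies deterministic algorithms for the total cost. Extra leaves were proposed by Frost et al. (2020). Makarychev and Shan (2022) obtained a polylogarithmic ratio for $k$-means with $(1+\delta)k$ leaves by copying centers that lie near a cut. None of these works gives a polylogarithmic ratio to all clusters in one tree.

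Replication gives worst-case guarantees in other settings, including Indyk's (2001) data structure for $\ell_\infty$ and the clan embeddings of Filtser and Le (2021). The latter have a trade-off of the same shape as Theorem 1.1, but their trees are not built from threshold cuts.

We borrow several ideas. Keeping one representative of each priority class at every leaf is due to Anonymous (2027). The estimate in Lemma 5.3 resembles the $O(\log k\log\log k)$ analysis of Makarychev and Shan (2021), and our alarms play the role of the surprise sets of Makarychev and Shan (2023). We weight centers as in Littlestone and Warmuth (1994), and we use the metric median trick of Nemirovski and Yudin (1983). Lemma 5.1 is an online relative of the deletion method of Rödl and Ruciński (1995).

## 3 PRELIMINARIES

We assume that the centers are distinct. A point lying in several groups is treated as several points. For $x\in G$, let $r_x=\|x-c_G\|$.

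Rescale the input so that all points and centers lie in a box whose side lengths sum to 1. A *random cut* chooses a coordinate with probability equal to its side length, and then a uniform threshold along that side. Let $S(y,z)$ be the set of cuts that separate $y$ from $z$. For $y,z$ in the box,
$$\Pr\big(\omega\in S(y,z)\big)=\|y-z\|\le1.$$

For $t,\sigma>0$, define
$$\psi_t(\sigma)=\begin{cases}\sigma\ln\dfrac{e}{\sigma t}&\text{if }\sigma t\le1,\\ 1/t&\text{otherwise.}\end{cases}$$
This function is nondecreasing in $\sigma$ and nonincreasing in $t$. The first bound below is immediate, and the others follow by comparing sums with integrals. For integers $h\ge1$ and reals $y\ge1$,
$$\min(\sigma,1/h)\le\psi_h(\sigma),\qquad \sum_{h<t\le1/\sigma}\frac\sigma t\le\psi_h(\sigma),\qquad \sum_{1\le t\le y/\sigma}\psi_t(\sigma)\le2+\ln y. \tag{2}$$

We also use the maximal inequality: a nonnegative supermartingale ever reaches $\lambda$ times its initial value with probability at most $1/\lambda$.

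## 4 EXPLAINABLE CLUSTERING WITH SIMULTANEOUS GUARANTEES

Two natural approaches run into trouble. The first rejects every cut that badly harms some group. This fails because all cuts may be harmful (Appendix D). The second gives each group a fixed budget, and copies its center to both sides of any cut that it cannot afford. Once the budget is spent, the group may need a copy at every remaining cut. We instead replenish the budget in proportion to the risk that the group bears.

**Accounts.** An *account* starts with a balance $z_0>0$ and receives nonnegative random *claims*, one at a time. Before each claim, we deposit twice its conditional expectation. If the claim is at most half of the resulting balance, it is *paid* from the balance. Otherwise it is *refused*, and nothing is withdrawn.

**Our algorithm.** The tree grows in *steps*, each of which draws a fresh random cut at one leaf. The *time* $t$ of a step at $u$ is one plus the number of earlier steps at $u$ and its ancestors. Let $\operatorname{mis}_u(c)$ be the number of splits on the path to $u$ at which the center $c$ is on the side opposite to $u$.

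A *tracker* consists of a set $H\subseteq C$, a family of groups with centers in $H$, and a number $\varepsilon_G\in(0,1]$ for each group. It has a parameter $N\ge5$ that bounds both $|H|$ and the number of groups. Set
$$b=\lceil10\log_2N\rceil,\qquad L=6b+4,\qquad B=L\big(5+\ln(L+1)\big).$$
The tracker keeps a list $H_u\subseteq H$ at each node, starting with $H$ at the root. Define
$$\Theta_u=\sum_{c\in H_u}2^{-\operatorname{mis}_u(c)},\qquad w_u(y)=\frac1{\Theta_u}\sum_{c\in H_u}2^{-\operatorname{mis}_u(c)}\|y-c\|.$$
Let $a_u$ minimize $w_u$ over $H_u$. By the triangle inequality,
$$\|c-a_u\|\le2w_u(c)\qquad\text{for all }c\in H_u. \tag{3}$$

There is always a *main* tracker with $H=C$, whose lists we denote by $C_u$. Further trackers, with parameters $N$ no larger than that of the main tracker, are used only in Appendix C.

Each group has a *primary* and a *secondary* account, both starting at $B\operatorname{cost}(G)/\varepsilon_G$. Groups of cost zero never make claims and need no accounts. Each point is *primary*, *secondary*, or *released*. A point that is not released is *active* and has a *target* in the current list. Initially, every $x\in G$ is primary with target $c_G$.

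---

**Algorithm RESERVETREE**

While some leaf $u$ has $|C_u|\ge2$, perform the following step at $u$. Let $t$ be its time. All trackers use the same cut.

1. **Release.** For each active $x\in G$ at $u$ with target $p$, let $\sigma=r_x+\|c_G-p\|$. Test these conditions in order, and release $x$ at the first one that holds.
   - (A1) $t\operatorname{diam}(H_u)>L$.
   - (E) $t\sigma>1$.
   - (A2) $\operatorname{mis}_u(p)=b$.
   - (A3) $x$ is primary, and the values $w(c_G)$ at all steps on its path, including this one, sum to more than $L$.

   A release under (A1), (A2), or (A3) is an *alarm*.
2. **Draw** a random cut $\omega$. If it separates no two centers of $C_u$, discard it: all claims are zero and the step ends.
3. **Claim.** Consider each active $x\in G$ that $\omega$ separates from its target. Let $M$ be the set of centers of $H_u$ on the side of $x$.
   - If $x$ is primary and $M\ne\varnothing$, it claims $\rho+L\psi_t(r_x+\rho)$, where $\rho=\min_{c\in M}\|c_G-c\|$.
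   - If $x$ is primary and $M=\varnothing$, it claims $\|c_G-a_u\|$.
   - If $x$ is secondary, it claims $L/t$.

   Each group submits the sum of its claims of each type to the corresponding account.
4. **Split** $u$ by $\omega$, and send each listed center to its own side. If a group refuses, copy its target to the other side as well. If all of $H_u$ lies on one side, apply the following additional rule.
   - If some group of this tracker refuses, copy every $c\in H_u$ with $\operatorname{mis}_u(c)<b$.
   - Otherwise give the other side the list $\{a_u\}$ and *freeze* it, so that all descendants inherit it unchanged.

   Every copy made by any tracker is also made in the main list. Frozen lists do not count as copies.
5. **Update.** Release the points whose new list is frozen. Among the other active points whose target has disappeared, release the secondary ones. The primary ones become secondary, and their target becomes the center of $M$ nearest to $c_G$.

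Label each leaf with the only center of its main list.

---

Ties are broken by a fixed order. The following facts hold by induction.

- All active points of a group at a node have the same type and target.
- Lists are nonempty and decrease along every path.
- An unfrozen list is contained in the main list, and its members have at most $b$ mismatches.
- If an active point loses its target or enters a frozen list, its claim at that step was paid.

For the main tracker, $\sum_{c\in C_u}(b+1-\operatorname{mis}_u(c))$ is smaller at both children than at $u$. Hence the algorithm terminates almost surely. The number of leaves equals $k$ plus the number of copies in the main lists.

**Implementation.** We work with real arithmetic. The length of a run of discarded cuts is geometric and can be sampled at once. Lists do not change during such a run. Its deposits are sums of multiples of $1$, $1/t$, and $\ln t$ over polynomially many intervals, which can be evaluated efficiently to any precision. We restart if the tree becomes too large or if the finished tree violates a required inequality. It therefore suffices to prove that a run succeeds with constant probability.

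## 5 ANALYSIS OF THE ALGORITHM

### 5.1 Accounts Rarely Refuse

The *exposure* of an account is the sum of the conditional expectations of its claims.

**Lemma 5.1.** *An account with initial balance $z_0$ and exposure $\mathcal E$ pays at most $z_0+2\mathcal E$ in every run. It pays at most $\mathbb E\mathcal E$ in expectation, and its expected number of refusals is at most $3\,\mathbb E\mathcal E/z_0$.*

*Proof.* The first assertion holds because the balance stays positive. The second holds because the expected sum of all claims is $\mathbb E\mathcal E$.

Let $J_m$ be the $m$-th claim and $e_m$ its conditional expectation. Let $z_m$ and $R_m$ be the balance and the number of refusals after it. Put $z=z_{m-1}+2e_m$. If $J_m\le z/2$, then $1/(z-J_m)\le(1+2J_m/z)/z$. If $J_m>z/2$, then $2/z\le(1+2J_m/z)/z$. Therefore
$$\mathbb E\Big[\frac{2^{R_m}}{z_m}\,\Big|\,\text{past}\Big]\le2^{R_{m-1}}\frac{z+2e_m}{z^2}\le\frac{2^{R_{m-1}}}{z-2e_m}=\frac{2^{R_{m-1}}}{z_{m-1}}.$$
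Thus $\mathbb E[2^{R_m}z_0/z_m]\le1$. Since $z_m\le z_0+2\mathcal E$, Jensen's inequality gives
$$\mathbb ER_m\le\mathbb E\log_2(z_m/z_0)\le\log_2(1+2\mathbb E\mathcal E/z_0)\le3\mathbb E\mathcal E/z_0.$$
Now let $m\to\infty$. □

### 5.2 Proof of Theorem 1.2

Fix a tracker. Let $a(x)$ be the only center in its list at the final leaf of $x$.

**Lemma 5.2.** *Each group $G$ refuses at most $6\varepsilon_G$ times in expectation. With probability at least $1-N^{-2}$, every group satisfies*
$$\sum_{x\in G}\|x-a(x)\|\le\frac{11B}{\varepsilon_G}\operatorname{cost}(G).$$

We first derive the theorem.

*Proof of Theorem 1.2.* Use only the main tracker, with $N=\max(5,k,n)$. Set $A=132B$ and $\varepsilon_G=11B/\alpha_G$. Each refusal creates at most one copy, so the expected number of copies is at most $\frac12\sum_GA/\alpha_G$. By Markov's inequality and Lemma 5.2, a run succeeds with probability at least $1/2-1/25$. □

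To apply Lemma 5.1, we need a bound on the exposure that holds in every run. The release rules are designed to provide one.

**Lemma 5.3.** *In every run, the conditional expectations of the primary claims of $x$ sum to at most $Br_x$.*

*Proof.* Write $c=c_G$, and fix a cut $\omega\in S(x,c)$. We add up the claims that $x$ would make if $\omega$ were drawn, over all steps at which $x$ is still primary after the release tests. Let $M_t$ be the part of the list at time $t$ on the same side of $\omega$ as $x$.

By (3) and (A3), the steps with $M_t=\varnothing$ contribute at most $2L$.

Let $T$ be the last step with $M_T\ne\varnothing$, if there is one. Let $\rho$ be the distance from $c$ to $M_T$, and let $\sigma=r_x+\rho$. The sets $M_t$ decrease, so the distance from $c$ to $M_t$ is at most $\rho$ for all $t\le T$. By (A1) and (E), we have $T\rho\le L$ and $T\sigma\le L+1$. By (2), these steps contribute at most
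$$T\rho+L\sum_{t\le T}\psi_t(\sigma)\le L+L\big(2+\ln(L+1)\big).$$
The total is at most $B$. Integrate over $S(x,c)$, which has probability $r_x$. □

The next lemma is proved in Appendix A.

**Lemma 5.4.** *For every $x\in G$, we have $\mathbb E\big[\|c_G-a(x)\|\,\mathbf 1\{x\text{ has an alarm}\}\big]\le N^{-3}r_x$.*

*Proof of Lemma 5.2.* Let $\beta=B\operatorname{cost}(G)/\varepsilon_G$. By Lemma 5.3, the primary account has exposure at most $\varepsilon_G\beta$. By Lemma 5.1, it pays at most $3\beta$ in every run and at most $\varepsilon_G\beta$ in expectation.

Suppose that $x$ becomes secondary at time $h$, with $\sigma=r_x+\rho$. Its claim $K_x=\rho+L\psi_h(\sigma)$ was paid. At each later step, it is separated from its target with probability at most $\sigma$. By (E) and (2), it contributes at most
$$\sum_{h<t\le1/\sigma}\sigma L/t\le K_x \tag{4}$$
to the secondary exposure. Thus the secondary exposure is at most the amount paid by the primary account, and the secondary account pays at most $7\beta$. Both accounts have expected exposure at most $\varepsilon_G\beta$, which gives the bound on refusals.

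Now consider a point $x$ without an alarm. The center $a(x)$ belongs to every list on its path. We bound $\|x-a(x)\|$ according to how $x$ finishes.

- If it reaches a final leaf while primary, the distance is $r_x$.
- If it is released by (E) while primary, the distance is at most $r_x+L/t\le(L+1)r_x$.
- If it enters a frozen list while primary, the distance is at most $r_x$ plus its paid claim.
- If it is secondary and either reaches a final leaf or is released by (E), the distance is at most $\sigma+L\min(\sigma,1/h)\le r_x+K_x$.
- Otherwise it is released after a paid secondary claim $L/t$, and the distance is at most $r_x+K_x+L/t$.

Adding the points with alarms, we obtain
$$\sum_{x\in G}\|x-a(x)\|\le(L+1)\operatorname{cost}(G)+(\text{total paid})+\sum_{x\text{ with an alarm}}\|c_G-a(x)\|. \tag{5}$$
By Lemma 5.4, the last sum exceeds $\operatorname{cost}(G)$ with probability at most $N^{-3}$. When it does not, (5) is at most $11\beta$. A union bound over the groups completes the proof. □

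In Appendix B, we remove the factor $\ln L$ from Lemma 5.3 and prove Theorem 1.1.

## A BOUNDING THE COST OF ALARMS

A *walk of $x$* starts at a node and moves to the side of $x$ at every subsequent split. Along a walk or a path, we write $\Theta_t$ and $w_t$ for the values just before the step at time $t$. The sequence $\Theta_t$ is nonincreasing.

**Claim A.1.** *Suppose that at a step of a walk of $x$, the list is unfrozen and contains a center $p$ with $\|x-p\|\le\sigma$. Then*
$$\mathbb E[\Theta_{t+1}\mid\text{past}]\le\Theta_t\exp\big(-(w_t(p)-\sigma)/2\big).$$

*Proof.* Let $f(\omega)$ be the fraction of $\Theta_t$ that $\omega$ separates from $p$. Then $\mathbb Ef=w_t(p)$, and a cut with $f>0$ is not discarded. If $\omega\notin S(x,p)$, every center separated from $p$ either leaves the list or has its weight halved. Hence $\Theta_{t+1}\le(1-f/2)\Theta_t$ in this case. Finally, $\mathbb E[f\,\mathbf 1\{\omega\notin S(x,p)\}]\ge w_t(p)-\sigma$. □

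*Proof of Lemma 5.4.* Write $c=c_G$. We may sample the cuts on the path of $x$ in advance, as an independent sequence $\omega_1,\omega_2,\dots$. We first show that, conditional on any value of any one cut $\omega_{t_0}$, an alarm has probability at most
$$\eta=2N^22^{-b}.$$

If two centers share an unfrozen list, at most $2b$ earlier cuts on the path separated them, since each such cut gave one of them a mismatch. For a binomial variable $Z$ with parameters $m$ and $D$,
$$\Pr(Z\le2b)\le4^b\,\mathbb E2^{-Z}\le4^be^{-mD/2}. \tag{6}$$

**Alarm (A1).** For a pair at distance $D$ to cause this alarm, at most $2b$ of the first $\lfloor L/D\rfloor$ cuts can separate it. Ignore $\omega_{t_0}$ and apply (6). Summing over pairs gives $N^24^be^{1-L/2}\le N^22^{-b}$.

**Alarm (A2).** Some center $p$ must be separated from $x$ by at least $b-1$ cuts, other than $\omega_{t_0}$, at times up to $1/\|x-p\|$. This has probability at most $N/(b-1)!\le4N2^{-b}$.

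**Alarm (A3).** By Claim A.1, the process
$$\Theta_t\exp\Big(\tfrac12\sum_{t'<t,\ t'\ne t_0}\big(w_{t'}(c)-r_x\big)\Big),$$
stopped when $x$ ceases to be primary, is a supermartingale that starts at $|H|\le N$. At the alarm we have $\Theta_t\ge2^{-b}$ and $tr_x\le1$. Since each $w_{t'}(c)\le1$, the process is then at least $2^{-b}e^{(L-3)/2}$. By the maximal inequality, this has probability at most $N2^{-b}$.

The three bounds sum to at most $\eta$.

Now fix $c'\ne c$, and let $D=\|c-c'\|$. If $a(x)=c'$, then $c$ left the list of $x$ at some time $t$ when $c'$ was present. Hence $\omega_t\in S(x,c)$, and at most $2b$ of the first $t-1$ cuts separated $c$ from $c'$. Conditioning on $\omega_t$ gives
$$\Pr\big(a(x)=c',\text{ alarm}\big)\le r_x\sum_{t\ge1}\min\big(\eta,\,4^be^{-(t-1)D/2}\big)\le\frac{r_x}{D}(L+2)\eta.$$
For the last inequality, the terms with $t-1\le L/D$ sum to at most $(L+1)\eta/D$. The others sum to at most $3\cdot4^be^{-L/2}/D\le\eta/D$.

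Multiply by $D$ and sum over $c'$. The result is at most $12(b+1)2^{-b}N^3r_x\le60N^{-6}r_x\le N^{-3}r_x$. □

## B PROOF OF THEOREM 1.1

The factor $\ln L$ in Lemma 5.3 comes from the times $1/\sigma<t\le(L+1)/\sigma$, when a point claims the whole diameter bound $L/t$. This claim is needed only because of a few centers that remain unusually long among centers far from them. We give the leaves of those centers short lists of alternatives.

If every leaf of a tree carries a list of candidate centers, let $\Lambda(G)$ be the sum over $x\in G$ of the distance from $x$ to the nearest candidate at its leaf.

### B.1 Choosing from Short Lists

**Lemma B.1.** *Suppose that all leaves have at most $q$ candidates, and that $\ell$ leaves have more than one. Given numbers $z_G>0$, one can randomly extend the tree to a labeled tree $\mathcal T$ that always satisfies $\operatorname{cost}_{\mathcal T}(G)\le z_G+O(\Lambda(G))$ for every $G$. The expected number of additional leaves is at most*
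$$\ell\exp\big(O(1.5^q)\big)+24\sum_G\Lambda(G)/z_G.$$

*Proof.* Set $S_1=1$. For $i\ge2$, set
$$K_i=i+\lceil\tfrac14\log_2S_{i-1}\rceil,\qquad S_i=2^{2K_i+1}S_{i-1}.$$
Then $\log S_q=O(1.5^q)$.

At a leaf with $i\ge2$ candidates, take a farthest pair, at distance $D$. Run trials $K=K_i,K_i+1,\dots$. Trial $K$ draws $2K+1$ independent cuts conditioned on separating the pair, and forms the complete tree of these cuts. In each cell, it deletes the member of the pair that agrees with a minority of the outcomes.

The *favorite* of $x$ is its nearest original candidate, at distance $r$. The point claims $D$ if the trial deletes its favorite and $r\le2^{-11}D$. Its expected claim is at most $D\,4^K(r/D)^{K+1}\le2^{-9K}r$. Group $G$ has one account for each pair $(i,K)$, starting at $2^{-i-K}z_G$. Keep the first trial that no group refuses, and continue at the new leaves.

A point takes part in at most one trial for each $(i,K)$, so that account has exposure at most $2^{-9K}\Lambda(G)$. By Lemma 5.1, $G$ pays at most $z_G+\Lambda(G)$ in total. A point whose favorite is deleted ends within distance $r+D$ of its label, and either $D<2^{11}r$ or $D$ was paid. This proves the cost bound.

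Give a leaf with $i$ candidates the weight $S_i$. Keeping trial $K_i$ preserves the total weight. A refusal at $(i,K)$ raises it by at most $2^{2K+3}S_{i-1}\le2^{6K+3}$. Since $i\le K$, Lemma 5.1 bounds the expected number of such refusals by $G$ by $3\cdot2^{-7K}\Lambda(G)/z_G$. Summing over $K\ge i\ge2$ proves the bound on leaves. □

### B.2 The Lag of a Center

Use only the main tracker, with the clusters as groups and $N=k$. By Theorem 1.2, we may assume that $k$ is large. Put
$$v=L/\ln L,\qquad y=3v+3,\qquad \pi=Le^{-(v-3)/2}.$$
The *lag* of a center $c$ on a period of a path is the maximum, over all subintervals $[t_1,t_2)$ of that period, of
$$\sum_{t_1\le t<t_2}w_t(c)-2\ln(\Theta_{t_1}/\Theta_{t_2}). \tag{7}$$
Lag is subadditive over consecutive periods, and one step contributes at most 1. On a period of length $t$, the lags of $c$ and $c'$ differ by at most $t\|c-c'\|$.

**Lemma B.2.** *At a stopping time of the algorithm, start a walk of $x$ at a node whose list contains $p$, and let $\sigma\ge\|x-p\|$. Consider the steps during which $p$ remains listed and $t\sigma\le1$. Conditional on the past, the lag of $p$ on this period exceeds $v$ with probability at most $\pi$.*

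*Proof.* Move $t_1$ back to the first time in the period with the same value of $\lfloor\ln\Theta_t\rfloor$. This decreases (7) by less than 2. Since $2^{-b}\le\Theta_t\le N$, there are at most $L$ such times, and they are stopping times. From each of them, Claim A.1 shows that
$$(\Theta_{t_2}/\Theta_{t_1})\exp\Big(\tfrac12\sum_{t_1\le t<t_2}\big(w_t(p)-\sigma\big)\Big)$$
is a supermartingale in $t_2$ that starts at 1. As $\sigma(t_2-t_1)\le1$, a lag above $v$ forces one of these processes above $e^{(v-3)/2}$. Apply the maximal inequality. □

### B.3 The Modified Algorithm

*Window $j$* consists of the times in $[2^j,2^{j+1})$. For a completed window on a path, let
$$W_j(c)=\sum_{2^j\le t<2^{j+1}}w_t(c),\qquad \Delta_j=\ln(\Theta_{2^j}/\Theta_{2^{j+1}}).$$
Its *anchor* is a center of $C$ minimizing $W_j$. We have $\sum_j\Delta_j\le L$, and the triangle inequality gives
$$\|c-c'\|\le2^{-j}\big(W_j(c)+W_j(c')\big). \tag{8}$$

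We change RESERVETREE in three ways.

1. Call a primary claim *late* if $t(r_x+\rho)>1$. Replace a late claim by
$$\kappa_t=2^{-j}\big(2W_j(c_G)+2\Delta_j+y\big),$$
where $t$ lies in window $j+1$, and set $\kappa_1=1$. A point that loses its center after a late claim is released.
2. At a final leaf with center $c'$, the candidates are $c'$ and the anchors of the first $\lfloor2L/y\rfloor$ completed windows with $W_j(c')>2\Delta_j+y$. There are at most $1+\ln L$ candidates.
3. Call a claim *marked* if the lag of its target on the whole path so far exceeds $2v+2$. Split each account into one for marked claims and one for unmarked claims.

All four accounts start at $\beta_G=B'\operatorname{cost}(G)/\varepsilon$, where $\varepsilon\in(0,1]$ and $B'\ge L$ is given by the next lemma. The rules for lists and alarms are unchanged, so Lemma 5.4 still holds.

**Lemma B.3.** *There is $B'=O(L)$ such that, in every run, the conditional expectations of the primary claims of $x$ sum to at most $B'r_x$.*

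*Proof.* Fix $\omega\in S(x,c_G)$ as in Lemma 5.3. Steps with $M_t=\varnothing$ contribute nothing, since $\omega$ would be discarded. At the other steps, $\sigma_t=r_x+\operatorname{dist}(c_G,M_t)$ is nondecreasing.

The steps with $t\sigma_t\le1$ form an initial segment. Applying (2) with the last value of $\sigma_t$ on this segment bounds their contribution by $1+2L$.

If $T$ is the last step with $M_T\ne\varnothing$, the late steps lie in $(1/\sigma_T,(L+1)/\sigma_T]$. They therefore meet $O(\log L)$ windows. Window $j+1$ contributes at most $4W_j(c_G)+4\Delta_j+2y$. By (A3), the total is at most $1+8L+O(y\log L)=O(L)$. □

**Lemma B.4.** *Each group refuses at most $6\varepsilon$ times in expectation and has $\mathbb E\Lambda(G)=O(\varepsilon\beta_G)$. With probability at least $1-k^{-2}$, all groups satisfy $\Lambda(G)=O(\beta_G)$.*

*Proof.* Suppose that $x$ loses $c=c_G$ after a late claim at time $t$, and reaches a leaf with center $c'$. We show that this leaf has a candidate within distance $\kappa_t$ of $c$. This is clear for $t=1$, so let $t$ lie in window $j+1$.

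If $W_j(c')\le2\Delta_j+y$, then $c'$ is such a candidate by (8). Otherwise, (A1) and (A3) give
$$\sum_{t'<t}w_{t'}(c')\le\sum_{t'<t}w_{t'}(c)+t\|c-c'\|\le2L.$$
Hence at most $2L/y$ windows up to $j$ have $W(c')>y$, and the anchor of window $j$ is a candidate. By (8), its distance from $c$ is at most $2^{1-j}W_j(c)\le\kappa_t$.

All other points are handled as in Lemma 5.2. Thus (4) still holds, and the right side of (5) bounds $\Lambda(G)$. The primary accounts together pay at most $4\beta_G$, and the secondary accounts at most $10\beta_G$. Each of the two pairs has expected total exposure at most $\varepsilon\beta_G$. Lemmas 5.1 and 5.4 now give all three assertions. □

**Lemma B.5.** *The expected number of leaves with more than one candidate is at most $16\pi k$.*

*Proof.* We first count marked refusals. By Lemma B.2, the lag of $c_G$ exceeds $v$ while $x$ is primary with probability at most $\pi$. By Lemma B.3, the primary claims that $x$ makes after this happens have expected sum at most $\pi B'r_x$. These include all its marked primary claims.

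Suppose that $x$ becomes secondary at time $h$. Its new target $p$ satisfies $h\|p-c_G\|\le1$. If the lag of $p$ later exceeds $2v+2$, then either $c_G$ had lag above $v$ before step $h$, or $p$ has lag above $v$ after step $h$. By (4), the secondary exposure of $x$ is at most its primary claim $K_x$. The first case therefore contributes at most $\pi B'r_x$ in expectation. By Lemma B.2, the second contributes at most $\pi\mathbb EK_x\le\pi B'r_x$. Lemma 5.1 now bounds the expected number of marked refusals by $9\pi\varepsilon k$.

Each original center and each copy follows its own walk to a leaf, and every leaf arises in this way. A copy created by an unmarked refusal starts with lag at most $2v+3$, and an original center starts with lag zero. By Lemma B.2 with $\sigma=0$, each of these finishes with lag above $y$ with probability at most $\pi$. A leaf whose center has lag at most $y$ has only one candidate. The expected count is therefore at most $\pi(k+6\varepsilon k)+9\pi\varepsilon k\le16\pi k$. □

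*Proof of Theorem 1.1.* Run the modified algorithm, and apply Lemma B.1 with $z_G=\beta_G$ and $q\le1+\ln L$. Points of zero-cost clusters keep their centers throughout. By Lemma B.4, with probability at least $1-k^{-2}$, every cluster has ratio $O(L/\varepsilon)$. Since $1.5^q=O(\sqrt L)$, the expected number of leaves beyond $k$ is at most
$$O(\varepsilon k)+k\exp\Big(-\frac{L}{2\ln L}+O(\sqrt L)\Big).$$
We have $L=\Theta(\log k)$ and $L\ge60\log_2k$. For large $k$, the second term is therefore at most $\frac14k^{1-1/\ln\ln k}\le\delta k/4$. Choose $\varepsilon$ to be a small enough constant multiple of $\delta$ that the first term is also at most $\delta k/4$. By Markov's inequality, a run succeeds with probability at least $1/2-k^{-2}$. □

## C EXPLAINABLE CLUSTERING WITH RANKED CLUSTERS

Here every leaf has several candidates, so we need a version of Lemma B.1 that uses fewer leaves.

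**Lemma C.1.** *Consider $n$ groups and a tree with $\ell$ leaves, each with at most $q$ candidates, where $q\ge2$. One can extend it to a labeled tree $\mathcal T$ with at most $q\ell+n$ leaves such that $\operatorname{cost}_{\mathcal T}(G)\le100q^4\Lambda(G)$ for every $G$.*

*Proof.* Process the leaves one at a time, running trials $K=0,1,\dots$ at each. Trial $K$ overlays $2K+1$ independent RANDOMCUTS trees for the candidates, which gives at most $q^{2K+1}$ cells. In each cell, choose the label whose smallest ball containing $K+1$ of the $2K+1$ labels has the least radius.

Fix a point $x$ at distance $r$ from the candidates. Let $Y$ be the median of its distances to its $2K+1$ labels. The chosen ball has radius at most $2Y$ and contains a label within distance $Y$ of $x$. Hence the chosen label is within distance $3Y$ of $x$.

By (1), each label has expected distance at most $qr$ from $x$. So $\Pr(Y>\tau)\le4^K(qr/\tau)^{K+1}$. Let $x$ claim $\max(0,Y-16q^3r)$. Its expected claim is at most $qr(4q^2)^{-K}$. This follows from (1) for $K=0$, and by integrating the tail for $K\ge1$.

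Each group with $\Lambda(G)>0$ has an account for each $K$, starting at $12q^42^{-K}\Lambda(G)$. Keep the first trial that no group refuses. Lemma 5.1 gives
$$\operatorname{cost}_{\mathcal T}(G)\le3(16q^3+24q^4+3q)\Lambda(G)\le100q^4\Lambda(G).$$
A refusal in trial $K$ costs at most $q^{2K+3}$ leaves. By Lemma 5.1, each group causes at most $\sum_K2^{-K}/4=1/2$ extra leaves in expectation. The leaf bound therefore holds with probability at least $1/2$. □

*Proof of Theorem 1.3.* Let $N_j=2^{2^{j+1}}$. For each $j\ge1$ with $N_j\le\sqrt k$, create tracker $j$ for the first $N_j$ centers and their clusters, with parameter $N_j$. Number the main tracker last, as tracker $s$, so that $s=O(\log\log k)$. It handles all clusters and has parameter $\max(5,k)$. Run the algorithm of Section 4 with every $\varepsilon_G=1$.

A refusal in tracker $j<s$ creates at most $N_j$ copies. By Lemma 5.2, the expected number of copies is at most $6k+6\sum_{j<s}N_j^2\le18k$. Hence, with probability at least $1/3$, the tree has at most $37k$ leaves and the cost bound of Lemma 5.2 holds for all trackers.

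Each leaf now has candidates $a_1,\dots,a_s$, one from each tracker. Let $j(i)$ be the first tracker containing $c_i$. Its parameter is at most $\max(256,i^4)$, so $j(i)=O(\log\log i)$ and
$$\sum_{x\in X_i}\|x-a_{j(i)}(x)\|\le O(\log i\log\log i)\operatorname{cost}(X_i). \tag{9}$$

Set $q_0=s$ and $q_{l+1}=\lfloor q_l^{\varepsilon/3}\rfloor$, stopping at the first term equal to 1. There are $O(\log\log q_l)$ terms from $q_l$ onward. Consequently,
$$\prod_{l'\ge l}7q_{l'}=O_\varepsilon(q_l^{1+\varepsilon}). \tag{10}$$
Start with the label $a_s$ at each leaf. For $l=0,1,\dots$, apply Lemma C.1 with the current label and the inherited centers $a_1,\dots,a_{q_l}$ as candidates. Stage $l$ multiplies our bound on the number of leaves by at most $q_l+2$. By (10), the final tree has $O_\varepsilon(ks^{1+\varepsilon})$ leaves.

Fix $i$, and let $l$ be the last stage with $q_l\ge j(i)$. Then $q_l\le j(i)^{3/\varepsilon}$. At this stage, (9) bounds $\Lambda(X_i)$. This stage and each later stage $l'$ lose a factor of at most $100(q_{l'}+1)^4\le(7q_{l'})^4$, because the current label is always a candidate. By (10), the total loss is $O_\varepsilon(q_l^8)=O_\varepsilon(j(i)^{24/\varepsilon})$. Combining this with (9) proves the theorem. □

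## D LOWER BOUNDS FOR SIMULTANEOUS GUARANTEES

As in Moshkovitz et al. (2020), our centers are well-separated points of a hypercube. After removing redundant nodes, we may assume that every node of a tree reads a coordinate that none of its ancestors has read.

**Theorem D.1.** *Let $k$ be sufficiently large.*

1. *There is an instance on which every tree with at most $k$ leaves has a cluster with ratio at least $k/8$.*
2. *For each $\delta\in[k^{-1/2},1/10]$, there is an instance on which every tree with at most $(1+\delta)k$ leaves has a cluster with ratio $\Omega(\delta^{-1}\log k)$.*

*Proof.* In both instances, $X_i=\{c_i,x_i\}$. Call a tree *pure* if no leaf contains points of two clusters. A pure tree that splits $m$ clusters has at least $k+m$ leaves.

For item 1, take $k$ Hadamard codewords, and let $c_i\in\{0,1\}^d$ be the $i$-th one repeated $k$ times. Obtain $x_i$ by complementing the $i$-th repetition. Each cluster costs $d/k$, and points of different clusters are at distance at least $d/4$. An impure tree thus has a cluster with ratio at least $k/8$. Every coordinate splits a cluster, so a pure tree has more than $k$ leaves.

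For item 2, set $d=k^2$, $h=\lfloor\frac14\log_2k\rfloor$, and $p=10\delta/h$. Choose the $c_i\in\{0,1\}^d$ uniformly and independently. Obtain $x_i$ by flipping each coordinate of $c_i$ independently with probability $p$. By Chernoff bounds, with probability $1-o(1)$, every cluster has positive cost at most $2pd$, and points of different clusters are at distance at least $d/3$. An impure tree then has a cluster with ratio at least $1/(12p)=\Omega(\delta^{-1}\log k)$.

There are at most $d^{2^h}\le\exp(2k^{1/4}\ln k)$ complete trees of depth $h$. A fixed one splits the clusters independently, each with probability $1-(1-p)^h\ge5\delta$. It splits fewer than $5\delta k/2$ clusters with probability at most $e^{-5\delta k/8}$. Since $\delta k\ge\sqrt k$, with probability $1-o(1)$ all these trees split at least $5\delta k/2$ clusters.

Fix an instance with these properties, and take a pure tree. Truncate it at depth $h$, and extend its shallower leaves to obtain a complete tree. By purity, the extension splits at most $2^h$ additional clusters. The original tree therefore splits at least $5\delta k/2-k^{1/4}>\delta k$ clusters, and has more than $(1+\delta)k$ leaves. □

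Theorem 1.2 can protect a set that meets several clusters by treating each intersection as a group. The next proposition shows that such a set cannot, in general, be protected for the price of a single group.

**Proposition D.2.** *For every even $k$ and integer $\alpha\ge1$, there are $k$ centers and $4\alpha k$ sets of points such that any tree keeping the cost of every set within a factor $\alpha$ of its nearest-center cost has at least $k^2/8$ leaves.*

*Proof.* Divide $d=4\alpha k$ coordinates into $k$ equal blocks, and let $c_i$ be the indicator vector of block $i$. For each coordinate $j$, let $Y_j$ consist of the $k$ centers with coordinate $j$ flipped. This set has nearest-center cost $k$. A misassigned point costs at least $8\alpha-1$, so fewer than $k/4$ points of $Y_j$ can be misassigned.

Consider the path of the zero vector. Suppose that it reads fewer than $k/2$ blocks, and take $j$ in an unread block. Then more than $k/2$ points of $Y_j$ reach the same leaf, which is impossible.

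So consider the first $k/2$ blocks that the path reads, and let $j$ be the first coordinate read in one of them. The $k/2$ points of $Y_j$ that come from the other blocks all leave the path at $j$. The subtree they enter needs at least $k/4$ leaves. These $k/2$ subtrees are disjoint. □
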